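# UNIQUENESS OF RIEMANNIAN BARYCENTRES AND HARMONIC MAPS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the complete, connected Riemannian manifolds on which Riemannian barycentres are always unique. They are the simply connected manifolds without focal points; on any other, some three points already have two Fréchet means. For two coupled barycentres, uniqueness for all data and all coupling strengths holds exactly on Cartan–Hadamard manifolds. We deduce that a complete manifold must have non-positive curvature if all its bounded open sets have convex geometry, or if harmonic maps into it are always determined by their boundary values and relative homotopy class. A compact manifold must have non-positive curvature if all harmonic maps into it from closed manifolds are stable. We also give a necessary and sufficient condition for uniqueness of barycentres in a ball that is free of cut points and whose concentric sub-balls are convex.

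## 1. *Introduction*

Cartan's observation that barycentres are unique on complete, simply connected manifolds of non-positive curvature has been extended in several directions. Karcher [15], Kendall [16] and Afsari [1] allow positive curvature, provided that the measure lies in a small enough ball; Yokota [25] and Boukhateb, Brunel and Stromme [3] treat metric spaces with an upper curvature bound; and Le [18] has shown that a gradient iteration finds the barycentre throughout Kendall's range (see also [2]). There is a parallel theory for harmonic maps, whose discrete versions are systems of coupled barycentres [14]. Non-positive curvature of the target makes them stable, and unique for given boundary values and relative homotopy class [6, 10, 11, 13]. Kendall [16] obtains the uniqueness of barycentres, martingales and harmonic maps together from the *convex geometry* of a set $U$, that is, from a continuous convex function $U\times U\to[0,\infty)$ that vanishes exactly on the diagonal.

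These results rest on an upper curvature bound, and less is known about what uniqueness itself requires. Non-positive curvature can be recovered from quantitative properties of barycentres, such as the variance inequality [24]. Topological causes of non-uniqueness are studied in [12]. Kendall's propeller [17] is a specially constructed example which shows, contrary to a conjecture of Émery, that uniqueness of geodesics does not imply convex geometry. We know of no earlier characterisation of the manifolds on which barycentres, or harmonic maps, are unique.

The purpose of this paper is to give such characterisations for complete manifolds. The answer depends on the number of prescribed points.

- For **two** points it is classical: geodesics are unique if and only if the manifold is simply connected and has no conjugate points.
- For **three** points, the Fréchet mean is always unique if and only if the manifold is simply connected and has no focal points. Every measure with finite second moment then has a unique barycentre (Theorem 1).
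- For **four** points, attached in pairs to two coupled barycentres, the solution is unique for all data and couplings if and only if the manifold is simply connected and has non-positive curvature. This is also equivalent to convex geometry of all bounded open sets, to uniqueness of bounded martingales with given limit, and to uniqueness in the Dirichlet problem for harmonic maps (Theorem 3).

Theorem 4 is the corresponding converse, for compact targets, to the stability and minimality theorems of Eells–Sampson and Hartman. Theorem 2 is a local version of Theorem 1 for convex balls. In the settings of Theorems 1 and 2, Le's iteration with a backtracking step converges with no curvature hypothesis.

The starting point is the Jacobi field estimate of [18], used there to choose a step size. It shows that a distant mass resists motion along its own geodesic very weakly, compared with the force that it exerts. Two distant masses in nearly opposite directions can therefore balance any force while adding only a bounded amount to the second variation in a chosen direction. The use of small geodesic configurations to obstruct convex geometry goes back to [17]; here such a configuration is built around an arbitrary positively curved plane. Note that the masses may have to be very far apart.

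Throughout, $M$ is a smooth, complete, connected Riemannian manifold of dimension $n\geqslant2$, with distance $d$ and curvature tensor $R$. For a probability measure $\mu$, write
$$F_\mu(x)=\frac12\int_M d(x,y)^2\,d\mu(y).$$
A *Riemannian barycentre* of $\mu$ is a local minimum of $F_\mu$, and a *Fréchet mean* is a global minimum. We say that $M$ has *no focal points* if $\langle\dot J(t),J(t)\rangle>0$ for all $t>0$ and every non-zero Jacobi field $J$ with $J(0)=0$ (see [21]).

## 2. *A Jacobi field estimate for distant masses*

Call $z\in T_xM$ *regular* if $t\mapsto\exp_x(tz)$ is a shortest geodesic on an interval extending beyond $[0,1]$. With $y=\exp_xz$, the function $\frac12d(\cdot,y)^2$ is then smooth near $x$, and its gradient at $x$ is $-z$. Write $H_z(v)$ for its Hessian at $x$, evaluated on $(v,v)$. Thus
$$H_z(v)=\langle\dot J(1),J(1)\rangle,$$
where $J$ is the Jacobi field along the geodesic from $y$ to $x$ with $J(0)=0$ and $J(1)=v$. In particular, $M$ is simply connected without focal points if and only if it has no cut points and $H_z(v)>0$ for all $z$ and all $v\neq0$.

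If $v^{\rm tan}$ and $v^{\rm nor}$ are the components of $v$ along and normal to $z\ne0$, then $H_z(v)=\|v^{\rm tan}\|^2+H_z(v^{\rm nor})$. If the sectional curvatures along the geodesic are at least $\kappa_0<0$, the index form comparison of [18, Lemma 1] gives
$$H_z(v)\leqslant\|v^{\rm tan}\|^2+c\,\|v^{\rm nor}\|^2,\tag{1}$$
where $c=\theta\coth\theta$ and $\theta=\|z\|\sqrt{-\kappa_0}$.

LEMMA 1. (i) *For $v\neq0$, the quotient $H_{tz}(v)/t$ is strictly decreasing in $t>0$, as long as $tz$ is regular.*

(ii) *Suppose that $M$ has no cut points. Given $f,v\in T_xM$, let $z_\pm=\frac12f\pm Av$, so that $z_++z_-=f$. Then*
$$\limsup_{A\to\infty}\,\{H_{z_+}(v)+H_{z_-}(v)\}\leqslant2\|v\|^2.$$

*Proof.* (i) By the index lemma [4], $H_{tz}(v)/t$ is the minimum of the index form along $s\mapsto\exp_x(sz)$, $0\leqslant s\leqslant t$, over the piecewise smooth fields that equal $v$ at $0$ and vanish at $t$. The minimum is attained only by the Jacobi field. Extended by zero, that field competes for any larger value of $t$, but it is no longer a Jacobi field.

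(ii) We may assume that $v\neq0$. Applying (1) to the unit vectors at $x$, and then using (i), we obtain a constant $\Lambda$, depending only on $x$, such that
$$H_z(v)\leqslant\|v^{\rm tan}\|^2+\Lambda\|z\|\,\|v^{\rm nor}\|^2,\qquad\|z\|\geqslant1.\tag{2}$$
Since $v=\pm(z_\pm-\frac12f)/A$, the component of $v$ normal to $z_\pm$ has length at most $\|f\|/(2A)$. Hence (2) gives $H_{z_\pm}(v)\leqslant\|v\|^2+O(1/A)$. $\square$

## 3. *Equilibria and minima*

We shall work with two energies. For $y\in M^3$, let
$$E(x;y)=\tfrac12\{d(x,y_1)^2+d(x,y_2)^2+d(x,y_3)^2\}.$$
For $y\in M^4$ and $\lambda>0$, let
$$E_\lambda(x,x';y)=\tfrac12\{d(x,y_1)^2+d(x,y_2)^2+\lambda\,d(x,x')^2+d(x',y_3)^2+d(x',y_4)^2\}.$$
These are the energies of a Y-shaped and an H-shaped tree with $k=3$ and $k=4$ prescribed ends. In this section $E$ stands for either of them, $p$ stands for $x$ or $(x,x')$, and $m(y)=\min_pE(p;y)$.

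Call $E$ *continuously estimable* if, for every compact $Q\subset M^k$ and every $\varepsilon>0$, there is a continuous map $s$ on $Q$ such that
$$E(s(y);y)\leqslant m(y)+\varepsilon,\qquad y\in Q.$$
Note that $E(\cdot\,;y)$ is proper, locally uniformly in $y$. Hence, if its global minimum is unique for every $y$, that minimum depends continuously on $y$, and $E$ is continuously estimable.

LEMMA 2. *If $E$ is continuously estimable, then $M$ has no cut points and, for every $y$, each critical point of $E(\cdot\,;y)$ is a global minimum.*

*Proof.* We first describe the space $\mathcal C$ of geodesic trees in equilibrium; their edges need not be shortest.

For $k=3$, a tree consists of a point $x$ and vectors $z_1,z_2,z_3\in T_xM$ with sum zero. We call $(x,z_1,z_2)$ its *free data*.

For $k=4$, a tree consists of a point $x$, a vector $z_0\in T_xM$, and vectors $z_1,z_2$ at $x$ and $z_3,z_4$ at $x'=\exp_xz_0$, such that
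$$z_1+z_2+\lambda z_0=0,\qquad z_3+z_4+\lambda z_0'=0.\tag{3}$$
Here $z_0'$ is the initial velocity at $x'$ of the reversed geodesic. The free data are $(x,z_0,z_1,z_3)$.

In both cases the free data are arbitrary and determine the tree, so $\mathcal C$ is a connected manifold of dimension $kn$. Let $\pi:\mathcal C\to M^k$ send a tree to its ends, $y_i=\exp z_i$.

Let $\mathcal O$ be the open set of pairs $(p,y)$ for which no term of $E$ involves two points that are cut points of each other. For $(p,y)\in\mathcal O$, let $\Theta(p,y)$ be the tree whose free data are read off from the shortest geodesics. The map $\Theta:\mathcal O\to\mathcal C$ is continuous.

Suppose that $p$ minimises $E(\cdot\,;y)$. Then $(p,y)\in\mathcal O$ (compare [19]). To see this, vary one inner vertex by $\pm v$. The second difference of each term is at most $C\|v\|^2$ for small $v$, and their sum is non-negative, so each is at least $-C'\|v\|^2$. At a cut point, however, the second differences of the squared distance divided by $\|v\|^2$ are unbounded below [5, Proposition 2.5]. The first-order condition at $p$ now shows that all the edges of $\Theta(p,y)$ are shortest and that $\pi\Theta(p,y)=y$.

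Let $\mathcal G$ be the set of trees obtained in this way from minimising pairs. It suffices to prove that $\mathcal G=\mathcal C$. Indeed, since $z_1$ is arbitrary, every geodesic will then be shortest; and every critical point defines an element of $\mathcal C$.

Suppose that $T\in\mathcal C\setminus\mathcal G$. Let $T_0$ be the constant tree at a point $o$, and join $T_0$ to $T$ by a path $\Gamma$ in $\mathcal C$. Choose a compact smooth domain $Q\subset M^k$ whose interior contains $\pi(\Gamma)$, and let $s_j$ be continuous estimates on $Q$ with $\varepsilon=1/j$.

The minimising pairs with $y\in Q$ form a compact subset of $\mathcal O$, and any neighbourhood of that subset contains the graph of $s_j$ for large $j$. Thus
$$\sigma_j(y)=\Theta(s_j(y),y)$$
is defined and continuous on $Q$ for large $j$. Moreover, $\sigma_j(Q)$ approaches a compact subset of $\mathcal G$, and $\pi\sigma_j$ tends uniformly to the identity. For large $j$, therefore, $\sigma_j(Q)$ omits $T$ and $\sigma_j(\partial Q)$ misses $\Gamma$. The mod 2 degree of $\sigma_j$ is then constant along $\Gamma$ and vanishes at $T$, so it vanishes at $T_0$.

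On the other hand, the differential of $\pi$ at $T_0$ is the corresponding map for the Euclidean space $T_oM$. It is bijective, because the Euclidean energy has exactly one critical point for each $y$. So $\pi$ has a local inverse $\sigma$ with $\sigma(\pi T_0)=T_0$. For $y$ in a small closed ball $Q_0$ about $\pi T_0$, every minimising pair gives a tree near $T_0$, and that tree must be $\sigma(y)$. Hence $\sigma_j\to\sigma$ uniformly on $Q_0$. Since $\pi\sigma_j$ tends to the identity, $\sigma_j$ omits $T_0$ outside the interior of $Q_0$ for large $j$. The degree at $T_0$ is therefore one, a contradiction. $\square$

## 4. *Uniqueness of the Riemannian barycentre*

We can now prove the first of the two main results.

THEOREM 1. *For a complete, connected Riemannian manifold $M$, the following are equivalent.*

(a) *$M$ is simply connected and has no focal points.*

(b) *Every probability measure $\mu$ with $F_\mu$ finite has exactly one Riemannian barycentre.*

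(c) *Every three points of $M$, not necessarily distinct and carrying equal masses, have a unique Fréchet mean.*

(d) *The three-point energy $E$ is continuously estimable.*

*Proof.* Under (a), each $d(\cdot,y)^2$ is strictly convex along geodesics. Thus $F_\mu$ is strictly convex and proper, which gives (b). Clearly (b) implies (c), and we have noted that (c) implies (d).

Assume (d). By Lemma 2, $M$ has no cut points. Let $z,v\in T_xM$ with $v\neq0$, and define $z_\pm$ as in Lemma 1 with $f=-z$. Then $x$ is a critical point of the energy of the three points $\exp_xz$, $\exp_xz_+$ and $\exp_xz_-$. By Lemma 2 it is a minimum, so
$$H_z(v)+H_{z_+}(v)+H_{z_-}(v)\geqslant0.$$
Letting $A\to\infty$, we obtain $H_z(v)\geqslant-2\|v\|^2$ for *every* $z\in T_xM$. By Lemma 1(i), for $t>2$,
$$H_z(v)>\tfrac12H_{2z}(v)\geqslant\frac1tH_{tz}(v)\geqslant-\frac2t\|v\|^2.$$
Letting $t\to\infty$ shows that $H_z(v)>0$, and (a) follows. $\square$

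Note that, when (a) fails, there are a compact set of triples and an $\varepsilon>0$ such that every procedure depending continuously on the data misses the minimum energy by more than $\varepsilon$ on one of those triples.

We turn to measures supported in an open ball $\mathcal B=\mathcal B(o,r)$ of finite radius. A ball is *convex* if any two of its points are joined by a unique shortest geodesic, and this lies in the ball. We assume that
$$\begin{gathered}\mathcal B(o,\rho)\text{ is convex for every }\rho\leqslant r,\\ \text{and no point of }\mathcal B\text{ is a cut point of another.}\end{gathered}\tag{4}$$
This holds for the balls considered in [18], but it involves no curvature bound. For $x\in\mathcal B$, let $\Omega_x$ be the set of initial velocities of the shortest geodesics, parametrised on $[0,1]$, from $x$ to the points of $\mathcal B$. It is open and star-shaped about $0$.

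THEOREM 2. *Under (4), the following are equivalent.*

(a) *Every probability measure with compact support in $\mathcal B$ has exactly one Riemannian barycentre in $\mathcal B$.*

(b) *The same holds for the measures supported on at most $n+1$ points of $\mathcal B$.*

(c) *For every $x\in\mathcal B$ and $v\in T_xM$, there is a $w\in T_xM$ such that*
$$H_z(v)+\langle w,z\rangle\geqslant0\qquad\text{for all }z\in\Omega_x.$$

*Proof.* Let $x\in\mathcal B$ and $d(o,y)<d(o,x)$. By convexity, the shortest geodesic from $x$ to $y$ stays within distance $d(o,x)$ of $o$, so
$$\langle\exp_x^{-1}y,\ \operatorname{grad}d(o,\cdot)\rangle\leqslant0.$$
The inequality is strict, since it holds for an open set of vectors $\exp_x^{-1}y$. Thus, if $\mu$ is supported in $\mathcal B(o,\rho)$ with $\rho<r$, then $F_\mu$ has positive radial derivative on $\mathcal B\setminus\mathcal B(o,\rho)$. All its critical points in $\mathcal B$ therefore lie in $\mathcal B(o,\rho)$, and its minimum over $\mathcal B$ is attained.

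Clearly (a) implies (b). Assume (b), and fix positive weights $p_1,\dots,p_{n+1}$ with sum one. The tuples $(x,z_1,\dots,z_{n+1})$ with $x\in\mathcal B$, $z_i\in\Omega_x$ and $\sum p_iz_i=0$ form a connected manifold of dimension $n(n+1)$. The barycentre defines a continuous section, over $\mathcal B^{n+1}$, of the map sending such a tuple to $(\exp_xz_i)_i$. The image of a continuous section is closed, and here it is also open, by invariance of domain. So the section is onto, and every critical point is a minimum. Hence
$$\sum p_iH_{z_i}(v)\geqslant0\qquad\text{whenever }\sum p_iz_i=0.$$
By Carathéodory's theorem [22, Corollary 17.1.5], the convex envelope of $z\mapsto H_z(v)$ on $\Omega_x$ is non-negative at $0$. Since $0$ is an interior point, the envelope has a subgradient $-w$ there, and (c) follows.

Assume (c), and let $x\in\mathcal B$ be a critical point of $F_\mu$. By compactness of the support, there is a $t>1$ such that $tz\in\Omega_x$ whenever $z=\exp_x^{-1}y$ with $y$ in the support. For $v\neq0$, Lemma 1(i) gives
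$$H_z(v)>\frac1tH_{tz}(v)\geqslant-\langle w,z\rangle.$$
The right-hand side integrates to zero, so $x$ is a non-degenerate minimum. As in [1], the Poincaré–Hopf theorem on $\overline{\mathcal B(o,\rho)}$ now shows that there is exactly one critical point. $\square$

For an open hemisphere of the unit sphere, the law of cosines shows that (c) holds with $w$ pointing towards $o$ and of length $\|v\|^2\tan d(o,x)$.

Condition (c) also gives a quantitative form of the necessity in Theorem 1. Suppose that it holds, and that (1) holds on $\Omega_o$ with a constant $c\geqslant1$. Let $z\in\Omega_o$ be non-zero, let $v$ be a unit vector normal to $z$, and put $e=-z/\|z\|$. For $\rho<r$ and $\sin\alpha=c^{-1/2}$, we have $H_{z'}(v)\leqslant2$ at both of the vectors $z'=\rho(\pm\cos\alpha\,v+\sin\alpha\,e)$. Averaging (c) over them and letting $\rho\to r$ gives $\langle w,e\rangle\geqslant-2\sqrt c/r$. Hence
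$$H_z(v)\geqslant-\frac{2\sqrt c}{r}\,\|z\|.$$

The next result applies the usual backtracking argument to the descent inequality of [18, Lemma 4].

COROLLARY 1. *Suppose either that the conditions of Theorem 1 hold, $F_\mu$ is finite and $K=M$; or that the conditions of Theorem 2 hold and $K\subset\mathcal B$ is a closed ball about $o$ whose interior contains the support of $\mu$. Put $\gamma_x(t)=\exp_x(-t\operatorname{grad}F_\mu(x))$, and let $t_x$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that*
$$\gamma_x(t)\in K\qquad\text{and}\qquad F_\mu(x)-F_\mu(\gamma_x(t))\geqslant\frac t2\|\operatorname{grad}F_\mu(x)\|^2.$$
*Then, from any $x_0\in K$, the sequence $x_{j+1}=\gamma_{x_j}(t_{x_j})$ converges to the Riemannian barycentre of $\mu$ in $K$.*

*Proof.* The function $F_\mu$ is $C^1$ near $K$, by dominated convergence, and its gradient points strictly outwards on $\partial K$. Hence $t_x$ is well defined, and is bounded away from zero near each non-critical point of $K$. The sequence stays in a compact set and satisfies $\sum_j t_{x_j}\|\operatorname{grad}F_\mu(x_j)\|^2<\infty$. All its limit points are therefore critical, and the proofs above show that there is only one critical point. $\square$

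## 5. *Coupled barycentres and harmonic maps*

Call a compact Riemannian surface *four-holed* if it is diffeomorphic to a sphere with four open discs removed. Such a surface can be made to imitate the H-shaped tree.

LEMMA 3. *Suppose that, on every four-holed surface, any two smooth harmonic maps into $M$ with the same locally constant boundary values coincide. Then $E_\lambda$ is continuously estimable for every $\lambda>0$.*

*Proof.* Fix $\lambda$ and a compact set $Q\subset M^4$. Take two fixed three-holed spheres $P$ and $P'$, whose metrics are products near the boundary and whose boundary circles have length one. Choose points $a\in P$ and $a'\in P'$. Join $P$ to $P'$ by a flat cylinder $Z_0$ of length $L/\lambda$. Attach flat cylinders $Z_1,Z_2$ to $P$ and $Z_3,Z_4$ to $P'$, each of length $L$. This gives a four-holed surface $\Sigma_L$. For $y\in Q$, prescribe the value $y_i$ on the free end of $Z_i$.

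Let $D^2=2\max\{1,1/\lambda\}\max_Qm$, and let $U$ be the open $(2D+1)$-neighbourhood of the set of all the $y_i$ with $y\in Q$. By doubling a compact smooth domain, we find a closed Riemannian manifold $N$ containing an isometric copy of a neighbourhood of $\overline U$.

Let $u:\Sigma_L\to N$ minimise $\mathcal E(u)=\frac12\int\|du\|^2$ among the $H^1$ maps with the prescribed boundary values. One competitor collapses $P$ and $P'$ to a minimum $(x,x')$ of $E_\lambda(\cdot\,;y)$, and maps the cylinders to shortest geodesics. Therefore
$$\mathcal E(u)\leqslant m(y)/L.$$
By Morrey's theorem [20] (see also [23] for boundary regularity), minimisers exist and are smooth harmonic maps. For $\mathcal E(u)\leqslant1$, his Dirichlet growth estimate gives
$$d_N(u(b),u(b'))\leqslant C\,\mathcal E(u)^{1/2}\,d(b,b')^\alpha\qquad\text{when }d(b,b')\leqslant1.\tag{5}$$
This estimate is local, the boundary values are locally constant, and the local geometry of $\Sigma_L$ is fixed. So $C$ and $\alpha>0$ are independent of $y$ and of large $L$. Thus $u$ oscillates by $O(L^{-1/2})$ on $P$, on $P'$ and on each cross-section of each cylinder.

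By Fubini's theorem and the Cauchy–Schwarz inequality, each $Z_i$ has a generator whose image has length $l_i$, where
$$\lambda l_0^2+l_1^2+l_2^2+l_3^2+l_4^2\leqslant2L\,\mathcal E(u)\leqslant2m(y).$$
In particular $l_i\leqslant D$, so every value of $u$ is within $2D+O(L^{-1/2})$ of some $y_i$. For large $L$, therefore, $u$ takes its values in $U$ and is a harmonic map into $M$. The same bounds give, uniformly on $Q$,
$$E_\lambda(u(a),u(a');y)\leqslant m(y)+O(L^{-1/2}).\tag{6}$$

Fix a large $L$. By hypothesis the minimiser $u=u_y$ is unique, and it remains to show that it depends continuously on $y$. The minimal energy is upper semicontinuous in $y$: one can compress each outer cylinder slightly and map the collar so freed to a short geodesic. If $y^{(j)}\to y$, then by (5) every subsequence of $u_{y^{(j)}}$ has a further subsequence that converges uniformly, and weakly in $H^1$. By lower semicontinuity of $\mathcal E$, the limit is a minimiser for $y$, and so equals $u_y$. Hence $s(y)=(u_y(a),u_y(a'))$ is continuous, and (6) completes the proof. $\square$

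The second main result follows. Martingales in $M$ are those of the Levi-Civita connection [7], and a martingale is called *bounded* if it stays in a fixed compact set.

THEOREM 3. *For a complete, connected Riemannian manifold $M$, the following are equivalent.*

(a) *$M$ is simply connected and has non-positive sectional curvature.*

(b) *For every $\lambda>0$ and $y\in M^4$, the energy $E_\lambda(\cdot\,;y)$ has a unique global minimum.*

(c) *Every bounded open subset of $M$ has convex geometry.*

(d) *In the filtration of a planar Brownian motion, any two bounded martingales in $M$ with the same limit coincide.*

(e) *On every four-holed surface, any two smooth harmonic maps into $M$ with the same locally constant boundary values coincide.*

*Proof.* We begin with the implications that are already known. Under (a), $d^2$ is convex on $M\times M$ and strictly convex in each variable, which gives (b) and (c).

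Assume (c), and let $\psi$ be the corresponding convex function for an open set containing the compact ranges of two martingales $X$ and $X'$. Convex functions take martingales to local submartingales [8]. So $\psi(X,X')$ is a bounded non-negative submartingale, and it vanishes identically if its limit is zero. This gives (d).

Brownian motion on a compact surface, stopped at the boundary, can be constructed from a planar Brownian motion, and harmonic maps take it to bounded martingales [7, 16]. Starting it at an arbitrary interior point shows that (d) implies (e).

Now assume either (b) or (e). Then every $E_\lambda$ is continuously estimable, by Lemma 3 in the second case. By Lemma 2, $M$ has no cut points, so it is simply connected and $d^2$ is smooth.

Take any $x,x'\in M$, $v\in T_xM$ and $v'\in T_{x'}M$. Let $h$ be the Hessian of $\frac12d^2$ at $(x,x')$, evaluated on the vector $(v,v')$. With $z_0=\exp_x^{-1}x'$ and $z_0'=\exp_{x'}^{-1}x$, put
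$$z_{1},z_2=-\tfrac12\lambda z_0\pm Av,\qquad z_3,z_4=-\tfrac12\lambda z_0'\pm Av'.$$
These vectors satisfy (3), so $(x,x')$ is a critical point of $E_\lambda(\cdot\,;y)$ for $y_i=\exp z_i$. By Lemma 2 it is a minimum, and therefore
$$\lambda h+H_{z_1}(v)+H_{z_2}(v)+H_{z_3}(v')+H_{z_4}(v')\geqslant0.$$
Letting $A\to\infty$ and using Lemma 1(ii), we obtain $\lambda h\geqslant-2\|v\|^2-2\|v'\|^2$. Since $\lambda$ is arbitrary, $h\geqslant0$.

Finally, let $e,v\in T_xM$ be orthonormal, let $x'=\exp_x(\ell e)$, and let $v'$ be the parallel translate of $v$. By the index lemma, $h$ is at most the index form of the parallel field, so that
$$0\leqslant h\leqslant-\ell^2\{\langle R(v,e)e,v\rangle+o(1)\}\qquad\text{as }\ell\to0.$$
Every sectional curvature is therefore non-positive. $\square$

Gulliver [9] has constructed closed manifolds that have focal points but no conjugate points, and others that have curvature of both signs but no focal points. On the universal covers of the first kind, geodesics are unique but Fréchet means of three points are not. On those of the second kind, all barycentres are unique but large balls do not have convex geometry. Thus uniqueness of barycentres lies strictly between the two properties compared in [17].

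Note also that the propeller phenomenon needs no special construction. By Theorem 3, it occurs on *every* complete, simply connected manifold without conjugate points that has one positively curved plane.

COROLLARY 2. *A complete, connected $M$ has non-positive sectional curvature if and only if any two smooth harmonic maps into $M$, from a compact connected surface with non-empty boundary, coincide whenever they are homotopic relative to the boundary.*

*Proof.* That non-positive curvature gives uniqueness is classical [10, 13]. Conversely, assume uniqueness, and let $\tilde M$ be the universal cover. Two geodesics of $\tilde M$ with the same ends define harmonic maps of a flat cylinder that are homotopic relative to the boundary. Projecting to $M$ shows that they coincide. So geodesics in $\tilde M$ are unique, and $\tilde M$ is contractible. Any two maps into $\tilde M$ with the same boundary values are then homotopic relative to the boundary. Hence $\tilde M$ satisfies condition (e) of Theorem 3. $\square$

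For a domain without boundary there are no prescribed points. The pairs of long, nearly opposite geodesics can then be replaced by the orbits of the geodesic flow, and the construction becomes explicit. Write $SM$ for the unit tangent bundle. A harmonic map is *stable* if the second variation of its energy is non-negative.

THEOREM 4. *Let $M$ be compact. If some sectional curvature of $M$ is positive, then $SM\times S^1$ has a Riemannian metric for which the projection onto $M$ is an unstable harmonic map. Consequently, the following are equivalent.*

(a) *$M$ has non-positive sectional curvature.*

(b) *Every harmonic map from a closed Riemannian manifold into $M$ minimises energy in its homotopy class.*

(c) *Every harmonic map from a closed Riemannian manifold into $M$ is stable.*

*Proof.* It is classical that (a) implies (b) [6, 11], and (b) clearly implies (c). So only the first assertion needs proof.

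Let $\Sigma=SM\times S^1$, with points $(x,v,t)$, and let $u(x,v,t)=x$. Give $\Sigma$ the product of the Sasaki metric and $dt^2$, and write $a_*$ for the inverse of this metric. Integrals and divergences will refer to its volume. For a tangent vector $\zeta$ of $\Sigma$, put $\bar\zeta=du(\zeta)$. We regard $v$ as a section of $u^*TM$, so that $\nabla_\zeta v$ is the vertical part of $\zeta$. Let $X$ be the geodesic vector field; then $\bar X=v$, $\nabla_Xv=0$ and $\operatorname{div}X=0$.

For a symmetric contravariant 2-tensor $a$ on $\Sigma$, and sections $W$ and $V$ of $u^*TM$, define
$$\delta_a(W)=\int a^{ij}\langle\nabla_iW,\partial_ju\rangle,$$
$$I_a(V)=\int a^{ij}\{\langle\nabla_iV,\nabla_jV\rangle-\langle R(V,\partial_iu)\partial_ju,V\rangle\}.$$
Both are linear in $a$. Since $\dim\Sigma=2n>2$, any positive definite $a$ can be rescaled conformally to give a metric whose energy functional is $\frac12\int a^{ij}\langle\partial_iu,\partial_ju\rangle$. Its first variation is $\delta_a$ and, when that vanishes, its second variation is $I_a$. We therefore need a positive definite $a$ with $\delta_a=0$ and $I_a(V)<0$ for some $V$.

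Choose a closed arc $\mathcal I\subset S^1$ and a smooth function $\chi\not\equiv0$ supported in its interior, and put $V=\chi(t)v$. We record three facts.

(i) For any smooth $b(t)$, we have $\delta_{ba_*}=0$. This is because $u$ is a Riemannian submersion with totally geodesic fibres, and $du(\partial_t)=0$.

(ii) We have $\delta_{X\otimes X}(W)=\int X\langle W,v\rangle=0$.

(iii) For any vector field $\eta$, write $X\odot\eta=X\otimes\eta+\eta\otimes X$. Since $\nabla_XV=0$ and $R(V,\bar X)=0$, we have $I_{X\odot\eta}(V)=0$. If $\bar\eta=0$, integration by parts gives
$$\delta_{X\odot\eta}(W)=\int\langle\nabla_\eta W,v\rangle=-\int\langle W,\ \nabla_\eta v+(\operatorname{div}\eta)v\rangle.\tag{7}$$

Using the positively curved plane, choose a smooth horizontal vector field $Y$ on $SM$, of small support, such that $\int_{SM}\langle R(v,\bar Y)\bar Y,v\rangle>0$. Choose a smooth function $\beta$ on $S^1$ that is positive on $\mathcal I$ and has integral zero. Since $\{\beta\leqslant0\}$ is compact and disjoint from $\mathcal I$, there is a smooth $b\geqslant0$, vanishing on $\mathcal I$, such that
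$$a_0=\beta\,Y\otimes Y+b\,a_*\geqslant0.$$
Then
$$I_{a_0}(V)=-\int_{S^1}\beta\chi^2\,dt\int_{SM}\langle R(v,\bar Y)\bar Y,v\rangle<0.$$
By (i) and integration by parts, $\delta_{a_0}(W)=\int\beta\langle f,W\rangle$, where $f=-\nabla_Y\bar Y-(\operatorname{div}Y)\bar Y$ does not depend on $t$.

We now balance the force $\beta f$. Let $Z$ be the vertical field on $SM$ with $\nabla_Zv=f-\langle f,v\rangle v$. Let $B$ be a primitive of $\beta$ on $S^1$, which exists because $\beta$ has integral zero. Put
$$\eta=\beta Z+B\,\{\langle f,v\rangle-\operatorname{div}Z\}\,\partial_t.$$
Then $\bar\eta=0$ and $\nabla_\eta v+(\operatorname{div}\eta)v=\beta f$. By (i), (ii) and (7), the tensor
$$a=a_0+X\odot\eta+A\,X\otimes X+\varepsilon a_*$$
satisfies $\delta_a=0$ for all constants $A,\varepsilon>0$. By (iii),
$$I_a(V)=I_{a_0}(V)+\varepsilon I_{a_*}(V),$$
which is negative for a small $\varepsilon$ that does not depend on $A$. Finally,
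$$X\odot\eta+A\,X\otimes X\geqslant-\frac1A\,\eta\otimes\eta,$$
so $a$ is positive definite once $A$ is large enough. $\square$
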